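# Compressed Sensing with Arbitrary Convex Regularizers: From Non-Uniform to Uniform Recovery via a Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Gaussian measurements from which a convex regularizer recovers one fixed signal $x\in\mathbb R^n$ is given by the statistical dimension $\delta(x)$ of its descent cone. Guarantees for many signals at once have required separate information about the signal class. We show that, for every convex regularizer, the first kind of guarantee implies the second, and we determine the price. Over any fixed finite alphabet of integers, a single Gaussian matrix with $m$ rows exactly recovers all signals with $\delta(x)+\log n\lesssim m$. On the unit ball, it recovers all real signals with $\delta(x)\le d$ up to an error $\varepsilon$ once $m\gtrsim d\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For total variation on any weighted graph with at most $d^d$ vertices, it recovers all real signals with $\delta(x)\le d$ exactly once $m\gtrsim d\log d/\log\log d$. The last two rates are optimal. The main tool is a Kraft inequality: on digital signals, the statistical dimensions of any convex regularizer bound the word lengths of a prefix code.

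**MSC classes.** 52A23, 60D05, 90C25, 94A12, 94A20.

## 1 Introduction

Compressed sensing [CRT06, Don06] reconstructs a structured signal $x^*\in\mathbb R^n$ from $m\ll n$ measurements
$$y=Ax^*+e,\qquad \|e\|_2\le\eta .$$
The usual method is to choose a convex function $f:\mathbb R^n\to\mathbb R$ that promotes the structure and to solve
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad\|Ax-y\|_2\le\eta .\tag{P}$$
For a random matrix $A$, there are two types of guarantee. A *non-uniform* guarantee fixes $x^*$ before $A$ is drawn. A *uniform* guarantee says that one draw of $A$ works for a whole class of signals. The second type is needed when the signal may depend on the measurement device.

Total variation (TV) minimization in one dimension suggests that the two can be far apart. Uniform recovery of all signals with $s$ jumps requires $m\gtrsim\sqrt{sn}$ Gaussian measurements [CX15]. In contrast, Genzel, März, and Seidel [GMS20] proved that a fixed signal with well-separated jumps needs only $m\gtrsim s\log^2 n$. They point out that their result differs from the lower bound in two ways: it depends on the signal, and it is non-uniform. They suspect that only the first difference matters.

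This suspicion can be formulated for every regularizer, without reference to a signal model:

> *Consider all signals that* (P) *recovers individually from about $d$ Gaussian measurements. How many measurements recover all of them simultaneously?*

The difficulty is that this class is defined only through its descent cones. We are given no parametrization of it and no bound on its size.

### 1.1 Prior Art

For a fixed signal and a Gaussian matrix, (P) has a phase transition at the statistical dimension of the descent cone [CRPW12, ALMT14, Tro15]. Approximate recovery is controlled by local mean widths [PV16]. These quantities have been estimated for many regularizers, including TV [GLCS20, GMS20, CG21] and general $\ell^1$-analysis priors [GKM21].

For the $\ell^1$-norm, uniform recovery follows from nullspace or restricted isometry properties [FR13]. Its threshold has the same order as the non-uniform one, with a larger constant [DT09]. Given a description of the signal class, one can often count or cover it and take a union bound, as in [BDDW08]. General uniform theories likewise use a property of the whole class as input: a restricted isometry property on its secant set [TGV21], or its mean width and covering numbers [GS23, ABC26]. We know of no earlier result that derives uniform recovery from pointwise information alone for arbitrary $f$.

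Jalali and Maleki [JM16] turn a compression code into a recovery method. Our Kraft inequality runs in the opposite direction. It is related to packing arguments for lower bounds [FPRU10], but it collects contributions from all scales.

### 1.2 Our Contributions and Overview

1. **Exact recovery.** For digital signals over a fixed alphabet, uniformity costs a constant factor and an additive $\log n$, whatever the regularizer (Theorem 2.2). This yields exact uniform guarantees for real-valued signals under $\ell^1$-analysis priors, including TV on every weighted graph (Corollary 2.4).
2. **A Kraft inequality.** A convex function has small descent cones at only a few digital signals (Theorem 2.5). This also gives lower bounds that apply to all convex regularizers (Corollary 2.6).
3. **Stable and robust recovery.** For arbitrary real signals, the standard non-uniform guarantee becomes uniform if its local complexity is summed over dyadic scales (Theorem 2.7). The ambient dimension does not enter.
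4. **The price of uniformity.** In the noiseless case we determine the worst-case overhead up to universal constants (Theorems 2.8 and 2.9).

| Regularizer | Signals | Error | Worst-case uniform rate |
|---|---|---|---|
| any convex function | unit ball | $1/q$ | $d\log q/\log\log q$ |
| any convex function | $\{-q,\dots,q\}^n$ | $0$ | $d\log q/\log\log q$ |
| TV on any weighted graph | $\mathbb R^n$ | $0$ | $d\log d/\log\log d$ |

*Table 1. Rates for all signals whose non-uniform rate is at most $d$, for large $d$ and $q$. The last two rows assume $n\le(2q)^d$ and $n\le(2d)^d$, respectively.*

### 1.3 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. We write $[k]=\{1,\dots,k\}$, $B$ for the closed Euclidean unit ball, and $\mathbb S^{n-1}$ for the unit sphere. The orthogonal projection onto a subspace $E$ is $P_E$.

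The vector $g$ is standard Gaussian, and $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$ is the mean width of a bounded set $T$. Unless stated otherwise, $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, and $f:\mathbb R^n\to\mathbb R$ is an arbitrary fixed convex function.

## 2 Main Results

Subsection 2.1 introduces the pointwise sampling rates. Subsections 2.2 and 2.3 treat exact recovery and the geometry behind it, and Subsection 2.4 treats arbitrary signals. Optimality and limitations are discussed last.

### 2.1 Signal-Dependent Sampling Rates

**Definition 2.1 (Sampling rates).** The *descent set* of $f$ at $x$ is $D(x)=\{v: f(x+v)\le f(x)\}$. Its closed conic hull is the *descent cone* $\mathcal C(x)$. For $r>0$, put
$$\delta(x)=\mathbb E\Big(\sup_{v\in\mathcal C(x)\cap B}\langle g,v\rangle\Big)^2,\qquad d(x)=1+\delta(x),\qquad d_r(x)=1+\frac{w(D(x)\cap rB)^2}{r^2}.$$
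For an integer $d\ge1$, let $\Sigma_d=\{x\in\mathbb R^n: d(x)\le d\}$.

Here $\delta(x)$ is the statistical dimension. Noiseless recovery of a fixed $x$ changes from failure to success at $m\approx\delta(x)$ [ALMT14]. Thus $\Sigma_d$ is the class in our initial question. Since $D(x)$ is convex and contains $0$, the quantity $d_r(x)$ is non-increasing in $r$ and at most $d(x)$.

We call $\hat x$ *admissible* for $x^*$ if it is feasible for (P) and $f(\hat x)\le f(x^*)$. Every minimizer is admissible, and every admissible point satisfies
$$\hat x-x^*\in D(x^*),\qquad\|A(\hat x-x^*)\|_2\le2\eta.\tag{2.1}$$
*Exact recovery* means that $x^*$ is the unique minimizer when $\eta=0$.

### 2.2 Uniform Exact Recovery

**Theorem 2.2 (Digital signals).** With probability at least $1-e^{-cm}$, the following holds simultaneously for all $x^*\in\mathbb Z^n$ with
$$m\ge C\big(d(x^*)\log(2+\|x^*\|_\infty)+\log n\big).$$
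For every noise level $\eta$ and every $\|e\|_2\le\eta$, each admissible point satisfies $\|\hat x-x^*\|_2\le4\eta/\sqrt m$. In particular, $x^*$ is recovered exactly in the noiseless case.

For binary signals or 8-bit images with $\delta(x^*)\ge\log n$, the uniform and non-uniform rates therefore agree up to a constant.

For $f=\|\Psi\,\cdot\|_1$, the descent cone at $x$ depends only on the signs of $\Psi x$. A real signal can then be replaced by a digital one, at a cost measured by the following quantity.

**Definition 2.3 (Height).** Let $\Psi_I$ denote the rows of $\Psi$ indexed by $I$. A subspace $\ker\Psi_I$ is *elementary* if its dimension is $\dim\ker\Psi+1$. The *height* $\kappa(\Psi)$ is the least integer $\kappa\ge1$ such that every elementary subspace contains a vector of $\{-\kappa,\dots,\kappa\}^n\setminus\ker\Psi$. It is infinite if no such integer exists.

Rescaling rows does not change the height. For TV on a weighted graph,
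$$f(x)=\sum_{\{a,b\}}\omega_{ab}|x_a-x_b|,$$
the height is $1$, because $\ker\Psi_I$ is spanned by the indicators of the components of a subgraph. This covers anisotropic TV in every dimension. For differences of order $r$ on a path, the height is at most $n^{r-1}$, as the $r$-fold partial sums of the unit vectors show.

**Corollary 2.4 ($\ell^1$-analysis).** Let $f=\|\Psi\,\cdot\|_1$. With probability at least $1-e^{-cm}$, the conclusion of Theorem 2.2 holds simultaneously for all $x^*\in\mathbb R^n$ with
$$m\ge C\big(d(x^*)\log(2+\kappa(\Psi)\,d(x^*))+\log n\big).$$

In particular, the guarantee of [GMS20] is uniform up to a logarithm. In that special case the logarithm can be avoided by counting jump patterns. The corollary needs no such count, so it also applies when $\delta$ is far below the gradient sparsity, as happens for images [CG21].

### 2.3 The Geometry of Uniform Recovery

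Theorem 2.2 follows from a union bound once we know that few signals have small descent cones.

**Theorem 2.5 (Kraft inequality for descent cones).** There is a universal constant $C_0$ such that, for every convex $f$ and every integer $q\ge1$,
$$\sum_{x\in\{-q,\dots,q\}^n}(2q)^{-C_0\delta(x)}\le8q\sqrt n .\tag{2.2}$$

By Kraft's theorem, there is thus a prefix code that describes $x$ with $O(d(x)\log(2q)+\log n)$ bits.

The proof has two steps. We first arrange the signals in a tree by repeatedly splitting cells into cells of half the diameter. The children of a cell are numbered in the order in which the sublevel sets of $f$ reach them. If $x$ lies in the $i$-th child at some scale, then its descent set contains $i$ separated vectors of that scale.

In the second step, we observe that bounded integer vectors of very different lengths are nearly orthogonal. Since the descent cone is convex, the directions found at different scales can be added. Their contributions to $\delta(x)$ then accumulate, and $\delta(x)$ bounds the length of the whole address of $x$.

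Greedy partitions with numbered children come from Talagrand's work on majorizing measures [Tal96]. The new ingredients are the ordering by $f$ and the summation inside one cone.

**Corollary 2.6 (Lower bounds for all convex regularizers).** Let $f$ be convex.

(a) If $X$ is a random vector in $\{0,1\}^n$ with entropy $H(X)$ bits, then $C_0\,\mathbb E\,\delta(X)\ge H(X)-\log_2(8\sqrt n)$.

(b) If $s\ge1$ and $n\ge Cs$, there is a binary signal $x$ with $s$ jumps, whose constant pieces all have length at least $n/(2s+2)$, such that $\delta(x)\gtrsim s\log(n/s)$.

TV has $\delta(x)\lesssim s\log(n/s)$ on the signals in (b), by the low-noise limit of [GLCS20, Cor. 2.3]. It is therefore optimal among all convex regularizers for the well-separated signals of [GMS20]. No convex regularizer has a rate independent of the resolution on this class.

### 2.4 Uniform Stable and Robust Recovery

For a fixed signal, $m\gtrsim d_r(x^*)$ measurements give an error of at most $\max\{r,4\eta/\sqrt m\}$. This standard fact follows from (4.2) below; see also [PV16]. Its uniform version is as follows.

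**Theorem 2.7 (Arbitrary signals).** With probability at least $1-e^{-cm}$, the following holds simultaneously for all $x^*\in B$ and all integers $J\ge0$ with
$$m\ge C\sum_{j=0}^{J}d_{2^{-j}}(x^*).\tag{2.3}$$
For every noise level $\eta$ and every $\|e\|_2\le\eta$, each admissible point satisfies
$$\|\hat x-x^*\|_2\le\max\{2^{-J},\,4\eta/\sqrt m\}.$$

On the event of the theorem, we obtain three consequences.

1. **Exponential accuracy.** Since $d_r\le d$, every $x^*\in B$ with $m\ge Cd(x^*)$ has noiseless error at most $4\cdot2^{-m/(Cd(x^*))}$.
2. **Polynomial rates lose only a constant.** If $d_r(x^*)\le Kr^{-\alpha}$ for $r\le1$ and some $\alpha>0$, the sum in (2.3) is at most $K2^{\alpha J}/(1-2^{-\alpha})$.
3. **Stability.** Suppose that $\|x^*-\bar x\|_2\le\varepsilon\le1$ and $f(x^*)\le f(\bar x)$. For $r\ge\varepsilon$, the set $D(x^*)\cap rB$ lies in a translate of $D(\bar x)\cap2rB$, so $d_r(x^*)\le4d(\bar x)$. Hence $m\gtrsim d(\bar x)\log(2/\varepsilon)$ gives an error of at most $\max\{2\varepsilon,4\eta/\sqrt m\}$. This is a uniform version of the surrogate argument of [GKM21, GMS20].

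### 2.5 The Price of Uniformity

Without noise, the logarithms above can be reduced slightly, and the resulting rates are optimal. Put
$$\lambda(q)=\frac{\log(16q)}{\log\log(16q)}.$$

**Theorem 2.8 (Upper bounds).** Let $d,q\ge1$ be integers, $\eta=0$, and $m\ge Cd\lambda(q)$. With probability at least $1-e^{-cm}$, the following statements hold.

(a) For every $x^*\in\Sigma_d\cap B$, all admissible points lie within distance $1/q$ of $x^*$.

(b) If $n\le(2q)^d$, every $x^*\in\Sigma_d\cap\{-q,\dots,q\}^n$ is recovered exactly.

(c) If $n\le(2q)^d$, $f=\|\Psi\,\cdot\|_1$, and $q\ge\kappa(\Psi)d$, every $x^*\in\Sigma_d$ is recovered exactly.

**Theorem 2.9 (Lower bounds).** Let $d,q\ge C$ be integers and $\eta=0$.

(a) There is a coercive convex $f$ with the following property. For *every* matrix with $m\le cd\lambda(q)$ rows, some $x^*\in\Sigma_d\cap B$ has distance more than $1/q$ from all minimizers of (P).

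(b) There is a coercive convex $f$, with $n\le(2q)^d$, for which *every* matrix with $m\le cd\lambda(q)$ rows fails to recover some $x^*\in\Sigma_d\cap\{-q,\dots,q\}^n$.

(c) There is a weighted graph on $n\le e^d$ vertices such that, for $m\le cd\lambda(d)$, with probability at least $0.9$, TV minimization fails to recover some $x^*\in\Sigma_d$.

Thus non-uniformity has a real cost even for TV. The worst-case factor is of order $\log d/\log\log d$.

### 2.6 Limitations and Possible Refinements

Our theorems transfer bounds on $\delta(x)$; they do not compute it. We have not optimized the constants or the additive term $\log n$.

Exact recovery of all of $\Sigma_d$ is impossible without some assumption such as bounded height. Taking $k=1$ in Subsection 4.6 gives, for arbitrarily large $n$, a regularizer for which no matrix with $n-2$ rows recovers all of $\Sigma_{37}$.

Theorem 2.2, Corollary 2.4, and Theorem 2.7 use the matrix only through (4.2). By [LMPV17], they extend to independent isotropic sub-Gaussian rows, with constants depending on the sub-Gaussian norm. Some assumption on the measurements is needed: in matrix completion, the usual incoherence condition gives non-uniform but not uniform recovery [BJ14].

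## 3 Conclusion and Outlook

For Gaussian measurements, a barrier to uniform recovery is already present, up to a logarithmic factor, at a single signal. This holds for every convex regularizer if recovery is understood up to a prescribed accuracy. It holds for exact recovery under TV on every graph. Pointwise estimates of descent cones therefore give uniform guarantees without a separate analysis of the signal class.

Two questions remain open. The graph in Theorem 2.9(c) has large degrees and weights, and we do not know whether the overhead is constant on grids. It would also be useful to have an analog of the height for non-polyhedral regularizers, such as isotropic TV, that removes the exponentially small error in Theorem 2.7.

## 4 Proofs

We use three standard facts. By Sudakov's inequality [Ver18, Sec. 7.4], there is a universal $c_1>0$ such that a set $T$ containing $N$ points with mutual distances at least $\rho$ satisfies
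$$w(T)\ge c_1\rho\sqrt{\log N}.\tag{4.1}$$

By Gordon's theorem ([Gor88]; see [Tro15, Prop. 3.3]), every $S\subset\mathbb S^{n-1}$ satisfies $\inf_{v\in S}\|Av\|_2\ge\sqrt{m-1}-w(S)-t$ with probability at least $1-e^{-t^2/2}$. In particular, if $m\ge16$ and $w(S)\le\sqrt m/8$, then
$$\mathbb P\Big[\inf_{v\in S}\|Av\|_2<\tfrac12\sqrt m\Big]\le e^{-m/32}.\tag{4.2}$$

By Chevet's inequality [Ver18, Sec. 8.7] and Gaussian concentration, every $T\subset\theta B$ satisfies
$$\mathbb P\Big[\sup_{v\in T}\|Av\|_2>w(T)+\theta(\sqrt m+t)\Big]\le e^{-t^2/2}.\tag{4.3}$$
Empty sets are omitted from all union bounds.

### 4.1 Proof of Theorem 2.5

#### Step 1: A Tree Ordered by the Regularizer

**Lemma 4.1.** Let $\rho_j=2^{-j}\rho_0$. Let $X\subset\mathbb R^n$ be finite, with diameter at most $\rho_0$ and mutual distances larger than $\rho_J$. There is an injective map $x\mapsto(i_1(x),\dots,i_J(x))\in\mathbb N^J$ with the following property. For all $x\in X$ and $j\in[J]$, there is a set $Y_j(x)\subset X$ of $i_j(x)$ points, with mutual distances larger than $\rho_j/2$, such that
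$$Y_j(x)-x\subset D(x)\cap\rho_{j-1}B.$$
Moreover, $h(x)=\sum_{j=1}^J\log i_j(x)$ satisfies
$$\sum_{x\in X}e^{-2h(x)}\le2^J.\tag{4.4}$$

*Proof.* We construct nested partitions whose cells at level $j$ have diameter at most $\rho_j$. The only cell at level $0$ is $X$.

Let $P$ be a cell at level $j-1$. For $i=1,2,\dots$, let $y_i$ minimize $f$ on the remainder $R_i=P\setminus(P_1\cup\dots\cup P_{i-1})$, and set
$$P_i=\{x\in R_i:\|x-y_i\|_2\le\rho_j/2\}.$$
We stop when the remainder is empty. The sets $P_i$ are the children of $P$.

For $x\in P_i$, put $i_j(x)=i$ and $Y_j(x)=\{y_1,\dots,y_i\}$. These points lie in $P$, and their mutual distances exceed $\rho_j/2$. For $l\le i$ we have $x\in R_l$, and hence $f(y_l)\le f(x)$. This proves the claims about $Y_j(x)$.

The cells at level $J$ are singletons, so the labels determine $x$. The sum in (4.4) is therefore at most $(\sum_{i\ge1}i^{-2})^J\le2^J$. ∎

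#### Step 2: Adding the Scales

Apply Lemma 4.1 to $X=\{-q,\dots,q\}^n$, with $J=\lceil\log_2(4q\sqrt n)\rceil$ and $\rho_0=2^{J-1}$. Then $\rho_J=1/2$ and $2^J\le8q\sqrt n$. By (4.4), it suffices to prove
$$h(x)\le C\log(2q)\,\delta(x)\qquad\text{for all }x\in X.\tag{4.5}$$

Fix $x$ with $h(x)>0$, and put $a_j=\sqrt{\log i_j(x)}$. Let $\tilde y_j$ maximize $\langle g,\cdot\rangle$ on $Y_j(x)$, and set $v_j=(\tilde y_j-x)/\rho_j$. By (4.1),
$$\mathbb E\langle g,v_j\rangle\ge c_1a_j/2 .$$
An integer vector $z$ satisfies $\|z\|_1\le\|z\|_2^2$. Hence, for every $g$,
$$\|v_j\|_2\le2,\qquad\|v_j\|_\infty\le2q/\rho_j,\qquad\|v_j\|_1\le4\rho_j .$$
For $j\le l$, the Cauchy–Schwarz and Hölder inequalities give
$$|\langle v_j,v_l\rangle|\le\min\{4,\ \|v_j\|_\infty\|v_l\|_1\}\le\min\{4,\ 8q\,2^{-(l-j)}\}.$$
The absolute row sums of the Gram matrix of $v_1,\dots,v_J$ are thus at most $C\log(2q)$, and so is its operator norm.

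The vector $v=\sum_ja_jv_j$ belongs to the convex cone $\mathcal C(x)$. It satisfies $\|v\|_2^2\le C\log(2q)\,h(x)$ for every $g$. Consequently,
$$\frac{c_1}2h(x)\le\mathbb E\langle g,v\rangle\le\sqrt{C\log(2q)\,h(x)}\;w(\mathcal C(x)\cap B)\le\sqrt{C\log(2q)\,h(x)\,\delta(x)} .$$
This proves (4.5). ∎

### 4.2 Proofs of Theorem 2.2 and Corollary 2.4

*Proof of Theorem 2.2.* Put $L=m/C$, where $C$ is the constant of the theorem. Let $X$ be the set of signals satisfying the hypothesis. We may assume that $X\ne\emptyset$, so that $L\ge\log2$ and $n\le e^L$.

For $x\in X$, the integer $q=\max\{1,\|x\|_\infty\}$ satisfies $q\le e^L$ and $\delta(x)\log(2q)\le2L$. Theorem 2.5 gives
$$|X|\le\sum_{q\le e^L}8q\sqrt n\,e^{2C_0L}\le e^{(2C_0+6)L}.$$
For large $C$, we have $|X|\le e^{m/64}$ and $m\ge16$, and every $x\in X$ satisfies $w(\mathcal C(x)\cap\mathbb S^{n-1})\le\sqrt{\delta(x)}\le\sqrt m/8$. By (4.2), with probability at least $1-e^{-m/64}$,
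$$\|Av\|_2\ge\tfrac12\sqrt m\,\|v\|_2\qquad\text{for all }x\in X,\ v\in\mathcal C(x).\tag{4.6}$$
The claim follows from (2.1). ∎

Corollary 2.4 follows from (4.6) and the next lemma. Its proof uses the classical decomposition into elementary vectors [Roc69].

**Lemma 4.2.** Let $f=\|\Psi\,\cdot\|_1$ with $\kappa(\Psi)<\infty$. For every $x\in\mathbb R^n$ there is $x'\in\mathbb Z^n$ with $\mathcal C(x')=\mathcal C(x)$ and $\|x'\|_\infty\le\kappa(\Psi)\,d(x)$.

*Proof.* Put $\sigma=\operatorname{sign}(\Psi x)$, $I=\{i:\sigma_i=0\}$, and $V=\ker\Psi_I$. Since $f$ is polyhedral,
$$\mathcal C(x)=\{v:\langle\sigma,\Psi v\rangle+\|\Psi_Iv\|_1\le0\}.\tag{4.7}$$
This cone contains a subspace of $V$ of codimension at most one. Hence $\dim V\le d(x)$.

The polyhedral cone $Q=\{z\in V:\sigma_i(\Psi z)_i\ge0\text{ for all }i\}$ contains $x$, and its lineality space is $\ker\Psi$. Modulo $\ker\Psi$ it is pointed, and each extreme ray spans, together with $\ker\Psi$, an elementary subspace. Each extreme ray therefore has an integer generator with entries bounded by $\kappa(\Psi)$.

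By Carathéodory's theorem, $x$ is congruent modulo $\ker\Psi$ to a combination $\sum_l\alpha_lz_l$ of at most $\dim V$ such generators, with all $\alpha_l>0$. Put $x'=\sum_lz_l$. Since every $z_l$ lies in $Q$, there is no cancellation in any coordinate of $\sum_l\Psi z_l$. Thus $\operatorname{sign}(\Psi x')=\sigma$, and (4.7) gives $\mathcal C(x')=\mathcal C(x)$. ∎

### 4.3 Proof of Corollary 2.6

Let $p$ be the law of $X$. Jensen's inequality and (2.2) with $q=1$ give
$$H(X)-C_0\,\mathbb E\,\delta(X)=\mathbb E\log_2\frac{2^{-C_0\delta(X)}}{p(X)}\le\log_2(8\sqrt n).$$
This is (a).

For (b), put $b=n/(s+1)$. Choose the $i$-th jump uniformly among the integers in $[ib-b/4,\,ib+b/4]$, independently for $i\in[s]$. Let the signal alternate between $0$ and $1$. All pieces have length at least $b/2$, and for $b\ge4$ each jump has at least $b/4$ possible positions. In natural logarithms, the lower bound in (a) is at least
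$$s\log(b/4)-\log8-\tfrac12\log\big(b(s+1)\big)\ge\tfrac s2\log b-4s .$$
For large $b$, this is at least $cs\log(n/s)$. ∎

### 4.4 Proof of Theorem 2.7

The first half of the next proof passes from local to global entropy, in the spirit of [YB99]. The second half uses that the sublevel sets of $f$ are nested.

**Lemma 4.3.** Let $J\ge0$ be an integer, let $r=2^{-J}$, and let $L,K\ge1$. Put
$$X=\Big\{x\in B:\ \sum_{j=0}^Jd_{2^{-j}}(x)\le L,\ \ d_r(x)\le K\Big\}.$$
There is a family of at most $e^{CL}$ subsets of $\mathbb S^{n-1}$, each of width at most $6\sqrt K$, whose union contains $v/\|v\|_2$ for all $x\in X$ and all $v\in D(x)$ with $\|v\|_2\ge r$.

*Proof.* We may assume that $X\neq\emptyset$, so that $J+1\le L$. Let $Z\subset X$ be a maximal set with mutual distances larger than $r$.

Apply Lemma 4.1 to $Z$, with $\rho_0=2$ and $J+1$ levels. By (4.1), for $z\in Z$ and $j\in[J+1]$,
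$$\frac{c_1\rho_{j-1}}4\sqrt{\log i_j(z)}\le w\big(D(z)\cap\rho_{j-1}B\big).$$
Since $\rho_{j-1}\ge2^{1-j}$, it follows that $\log i_j(z)\le Cd_{2^{1-j}}(z)$. Thus $h(z)\le CL$, and (4.4) yields $|Z|\le2^{J+1}e^{CL}\le e^{CL}$.

For $z\in Z$, define
$$T_z=\bigcup_{x\in X\cap(z+rB)}\{u\in z+2rB: f(u)\le f(x)\}.$$
The member indexed by $x$ lies in $x+(D(x)\cap3rB)$. Its width is therefore at most $3r\sqrt{d_{3r}(x)}\le3r\sqrt K$. The members are nested, so every finite subset of $T_z$ lies in one of them. Hence $w(T_z)\le3r\sqrt K$, and
$$S_z=r^{-1}(T_z-T_z)\cap\mathbb S^{n-1}$$
has width at most $6\sqrt K$.

Let $x\in X$ and $v\in D(x)$ with $\|v\|_2\ge r$. By maximality, there is $z\in Z$ with $\|x-z\|_2\le r$. By convexity of $f$, both $x$ and $x+rv/\|v\|_2$ belong to $T_z$. Thus $v/\|v\|_2\in S_z$. ∎

To prove the theorem, apply the lemma with $L=K=m/C$ for each $J$ with $J+1\le L$. No other $J$ can satisfy (2.3). If the constant $C$ of the theorem is large, we obtain at most $e^{m/64}$ sets in total, each of width at most $\sqrt m/8$.

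By (4.2), with probability at least $1-e^{-m/64}$, we have $\|Av\|_2\ge\sqrt m/2$ on all of these sets. Let $(x^*,J)$ satisfy (2.3), and let $\hat x$ be admissible. If $\|\hat x-x^*\|_2\ge2^{-J}$, then (2.1) gives $\frac12\sqrt m\,\|\hat x-x^*\|_2\le2\eta$. ∎

### 4.5 Proof of Theorem 2.8

The gain of an iterated logarithm comes from the following tail bound. For convex cones, bounds of this type follow from [MT14].

**Lemma 4.4.** If $S\subset\mathbb S^{n-1}$ satisfies $w(S)\le\theta\sqrt m$ with $0<\theta\le1$, then $\mathbb P[S\cap\ker A\ne\emptyset]\le(C_2\theta)^{m/2}$ for a universal $C_2$.

*Proof.* A maximal $\theta$-separated subset $N\subset S$ is a $\theta$-net, and $\log|N|\le m/c_1^2$ by (4.1). The set $T=(S-S)\cap\theta B$ has width at most $2\theta\sqrt m$. By (4.3) with $t=\sqrt{m/\theta}$,
$$\sup_{v\in T}\|Av\|_2\le4\sqrt{\theta m}$$
outside an event of probability $e^{-m/(2\theta)}\le\theta^{m/2}$.

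If this bound holds and $\ker A$ meets $S$, then some $u\in N$ has $\|Au\|_2\le4\sqrt{\theta m}$. For a fixed unit vector $u$, this has probability at most $(16e\theta)^{m/2}$, by the lower tail bound for the $\chi^2$-distribution. A union bound over $N$ finishes the proof. ∎

Put $\Lambda=\log(16q)>e$. For (a) and (b), it suffices that $\ker A$ misses a family of at most $e^{C_1d\Lambda}$ spherical sets, each of width at most $6\sqrt d$:

- For (a), take the family of Lemma 4.3 with $J=\lceil\log_2q\rceil$, $K=d$, and $L=d(J+1)$.
- For (b), take the sets $\mathcal C(x)\cap\mathbb S^{n-1}$ with $x\in\Sigma_d\cap\{-q,\dots,q\}^n$. By (2.2), there are at most $8q\sqrt n\,(2q)^{C_0d}$ of them, and $n\le(2q)^d$.

By Lemma 4.2, the family for (b) also serves for (c).

Let $\theta=6\sqrt{d/m}$. We have $m\ge Cd\Lambda/\log\Lambda\ge Cd\sqrt\Lambda$, so for large $C$ both $\theta\le1$ and $C_2\theta\le\Lambda^{-1/4}$ hold. By Lemma 4.4, the failure probability for each family is at most
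$$\exp\big(C_1d\Lambda-\tfrac m8\log\Lambda\big)\le\exp\big(-\tfrac m{16}\log\Lambda\big)\le e^{-m/16}.\qquad∎$$

### 4.6 Proof of Theorem 2.9(a) and (b)

#### Step 1: A Regularizer with Prescribed Narrow Cones

Let $k\ge1$ and let $Q$ be a large integer. Put
$$\ell=\lfloor\lambda(Q)\rfloor,\qquad p=k\ell,\qquad\theta=\ell^{-1/2}.$$
For large $Q$, we have $1/Q\le\theta\le1/2$ and $(3/\theta)^\ell\le Q$. Hence $\mathbb S^{p-1}$ has a $\theta$-net of at most $(3/\theta)^p\le Q^k$ points.

Let $Z$ be a subset of the unit ball of $\mathbb R^k$, with at least $Q^k$ points and mutual distances at least $\rho\in(0,1]$. Assign a unit vector $u_z\in\mathbb R^p$ to each $z\in Z$ so that these vectors form a $\theta$-net. On $\mathbb R^n=\mathbb R^k\times\mathbb R^p$, define
$$h_z(\xi)=\theta^{-1}\|\xi-\langle u_z,\xi\rangle u_z\|_2-2\langle u_z,\xi\rangle,$$
$$f(t,\xi)=\max\Big\{\|(t,\xi)\|_2-2,\ \max_{z\in Z}\big(2\langle z,t\rangle-\|z\|_2^2+h_z(\xi)\big)\Big\}.$$
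Each $h_z$ is $(2/\theta)$-Lipschitz. The function $f$ is convex, coercive, and $(3/\theta)$-Lipschitz.

At $(z,0)$, the term indexed by $z'$ equals $\|z\|_2^2-\|z-z'\|_2^2$. Only the term indexed by $z$ is active near this point, so
$$\mathcal C(z,0)=\{(t,\xi):2\langle z,t\rangle+h_z(\xi)\le0\}.$$
A vector of norm at most one in this cone satisfies $\|\xi-\langle u_z,\xi\rangle u_z\|_2\le4\theta$. Its remaining part lies in a fixed subspace of dimension $k+1$. Therefore
$$\delta(z,0)\le2(k+1)+32\theta^2p\le36k .$$

#### Step 2: Every Matrix Fails

Let $A$ be any matrix with fewer than $p$ rows. Its kernel contains a unit vector $(0,\xi)$. Choose $z$ with $\|\xi-u_z\|_2\le\theta$. Then $\langle u_z,\xi\rangle\ge7/8$, and so $h_z(\xi)\le-3/4$.

Put $\tau=\theta\rho^2/4$. At the point $(z,\tau\xi)$, the terms defining $f$ are bounded as follows:

- the term indexed by $z$ is at most $\|z\|_2^2-3\tau/4$;
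- a term indexed by $z'\ne z$ is at most $\|z\|_2^2-\rho^2+2\tau/\theta=\|z\|_2^2-\rho^2/2$;
- the norm term is at most $\tau-1$.

Hence $f(z,\tau\xi)\le f(z,0)-3\tau/4$. This point is feasible for $x^*=(z,0)$. By the Lipschitz bound, every minimizer of (P) has distance at least $\theta\tau/4=\theta^2\rho^2/16$ from $x^*$.

#### Step 3: Choice of Parameters

Take $k=\lfloor d/37\rfloor$, so that all points $(z,0)$ belong to $\Sigma_d\cap B$.

For (a), take $Q=\lfloor(q/17)^{1/4}\rfloor$ and $\rho=1/Q$. A maximal $\rho$-separated subset $Z$ of the unit ball has at least $Q^k$ points, by a volume comparison. The error is at least $Q^{-4}/16>1/q$, and $p\gtrsim d\lambda(q)$.

For (b), take $Q=q$ and $Z=(q\sqrt k)^{-1}[q]^k$, and use the regularizer $f(\,\cdot\,/(q\sqrt k))$. The signals become integer vectors with entries in $\{0,\dots,q\}$, and their descent cones do not change. Finally, $n=k(1+\ell)\le(2q)^d$. ∎

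### 4.7 Proof of Theorem 2.9(c)

#### Step 1: The Graph and the Signals

Let $k$ be large and $\mu=\sqrt{(\log k)/k}$. The graph contains $3k+1$ disjoint paths, called *blocks*: a base $\mathsf B$, blocks $\mathsf L_1,\dots,\mathsf L_k$, and blocks $\mathsf M_1,\dots,\mathsf M_{2k}$. An edge to a block means an edge to its first vertex. The other vertices are:

- one vertex $o$, joined to $\mathsf B$ with weight $1$;
- a set $W$ of $k^2$ vertices, each joined to $\mathsf B$ with weight $\mu$;
- one vertex for each $T\subset[2k]$ with $1\le|T|\le k$. It is joined to $\mathsf L_{|T|}$ with weight $|T|+1$, and with weight $1$ to $\mathsf B$ and to each $\mathsf M_i$ with $i\in T$.

We call these edges *outer*, and let $\Omega$ be their total weight, rounded up. Each block has $\Omega^2$ vertices and edges of weight $\Omega^3$. Then $n\le e^{Ck}$.

For a permutation $\pi$ of $[2k]$, define the signal $x^\pi$ by the values

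- $0$ on $\mathsf B\cup W$, and $1$ at $o$;
- $2i-1$ on $\mathsf M_{\pi(i)}$;
- $2j$ on $\mathsf L_j$ and at every vertex $T$ with $|T|=j$.

Put $T_j=\pi([j])$ for $j\in[k]$. For a vector $v$ that vanishes on the blocks, the directional derivative of TV is
$$f'(x^\pi;v)=v_o+\mu\|v_W\|_1+\sum_T\varphi_T(v_T),\tag{4.8}$$
where
$$\varphi_T(t)=(|T|+1)|t|+\big(|T|+1-2|T\setminus T_{|T|}|\big)t .$$
On the chain $T_1\subset\dots\subset T_k$, we have $\varphi_{T_j}(t)=2(j+1)\max\{t,0\}$. For every other $T$, we have $1\le|T\setminus T_{|T|}|\le|T|$, and hence $\varphi_T(t)\ge2|t|$. The permutation thus selects $k$ vertices whose values can be lowered at no cost.

#### Step 2: Each Signal Has a Small Descent Cone

Let $v\in\mathcal C(x^\pi)\cap B$, so that $f'(x^\pi;v)\le0$ by (4.7). The outer edges contribute at least $-2\Omega$ to this derivative. The oscillations of $v$ on the blocks therefore sum to at most $2/\Omega^2$.

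This has two consequences. On the blocks, $v$ differs from its block averages by at most $2$ in $\ell^1$-norm. Moreover, each block contains an entry of modulus at most $1/\Omega$, so all block entries have modulus at most $3/\Omega$.

Setting the block entries to zero changes the contribution of the outer edges by at most $3$. The edges inside the blocks contribute non-negatively, and $|v_o|\le1$. Thus (4.8) gives
$$\mu\|v_W\|_1+2\sum_{T\notin\{T_1,\dots,T_k\}}|v_T|\le4 .$$

Let $E$ be spanned by the block indicators and the unit vectors at $o,T_1,\dots,T_k$. Then $\dim E=4k+2$, and
$$\langle g,v\rangle\le\|P_Eg\|_2+4\|g\|_\infty+4\mu^{-1}\|g_W\|_\infty .$$
It follows that $\delta(x^\pi)\lesssim k+\log n+\mu^{-2}\log k\lesssim k$ for every $\pi$.

#### Step 3: Choosing a Signal Adapted to the Matrix

Let $m=\lfloor k\log k/(6\log\log k)\rfloor$. Failure for this $m$ implies failure after deleting rows. For large $k$, we have $k\le m\le k\log k$. Write $a_u$ for the column of $A$ at the vertex $u$.

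We select the chain by matching pursuit, starting from $T_0=\emptyset$ and the residual $b_0=a_o$. At step $j\in[k]$, there are at least $k$ sets $T\supset T_{j-1}$ of size $j$. Their columns are independent of each other and of all earlier steps. Conditionally on those steps, each candidate satisfies
$$\langle a_T,b_{j-1}\rangle\le-\sqrt{\log k}\,\|b_{j-1}\|_2\qquad\text{and}\qquad\|a_T\|_2^2\le2m$$
with probability at least $\mathbb P[g_1\ge\sqrt{\log k}\,]-e^{-m/8}\ge k^{-2/3}$. Such a candidate therefore exists with probability at least $1-\exp(-k^{1/3})$. Call it $T_j$, and put
$$\alpha_j=-\frac{\langle a_{T_j},b_{j-1}\rangle}{\|a_{T_j}\|_2^2}\ge0,\qquad b_j=b_{j-1}+\alpha_ja_{T_j}.$$
Then $\|b_j\|_2^2\le\big(1-\frac{\log k}{2m}\big)\|b_{j-1}\|_2^2$.

With probability tending to one as $k\to\infty$, all $k$ steps succeed and $\|b_0\|_2^2\le2m$. In that case,
$$\|b_k\|_2^2\le2m\exp\Big(-\frac{k\log k}{2m}\Big)\le\frac{2m}{\log^3k}\le\frac{2k}{\log^2k}.$$

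The $m\times k^2$ submatrix $A_W$ has smallest singular value at least $k/2$ with probability tending to one, by Gordon's theorem applied to its transpose. There is then a vector $z$ supported on $W$ with $Az=b_k$ and
$$\mu\|z\|_1\le\mu k\|z\|_2\le2\mu\|b_k\|_2\le\sqrt{8/\log k}<1 .$$

Choose $\pi$ with $\pi([j])=T_j$ for all $j\in[k]$. Let $v$ equal $z$ on $W$, $-1$ at $o$, $-\alpha_j$ at $T_j$, and $0$ elsewhere. Then $Av=b_k-b_k=0$, and (4.8) gives
$$f'(x^\pi;v)=-1+\mu\|z\|_1<0 .$$
Hence $x^\pi$ is not a minimizer of (P).

Finally, take $k=\lfloor cd\rfloor$ with a small constant $c$. Then every $x^\pi$ lies in $\Sigma_d$, we have $n\le e^d$, and $m\gtrsim d\lambda(d)$. ∎

## References

[ABC26] P. Abdalla, R. Balan, and J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.

[ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).

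[BDDW08] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28 (2008).

[BJ14] S. Bhojanapalli and P. Jain. Universal matrix completion. *Proc. ICML*, 2014.

[CG21] S. Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Trans. Inf. Theory* 67 (2021).

[CRPW12] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12 (2012).

[CRT06] E. J. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* 52 (2006).

[CX15] J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4 (2015).

[Don06] D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory* 52 (2006).

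[DT09] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22 (2009).

[FPRU10] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26 (2010).

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[GKM21] M. Genzel, G. Kutyniok, and M. März. $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.* 52 (2021).

[GLCS20] A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48 (2020).

[GMS20] M. Genzel, M. März, and R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952, 2020.

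[Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Springer, 1988.

[GS23] M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.* 23 (2023).

[JM16] S. Jalali and A. Maleki. From compression to compressed sensing. *Appl. Comput. Harmon. Anal.* 40 (2016).

[LMPV17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, Springer, 2017.

[MT14] M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51 (2014).

[PV16] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory* 62 (2016).

[Roc69] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.

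[Tal96] M. Talagrand. Majorizing measures: the generic chaining. *Ann. Probab.* 24 (1996).

[TGV21] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[Tro15] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).
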